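# Ordered Subspace Clustering at High Frame Rates Learns the Biweight Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what Ordered Subspace Clustering (OSC) computes when smoothly varying, noiseless scenes are sampled at a growing frame rate $n$. For any fixed regularisation parameters $0<\lambda_1<1$ and $\lambda_2>0$, every minimiser is eventually nonnegative and banded, with bandwidth of order $n^{4/7}$. The connected components of its affinity graph are exactly the scenes, whatever subspaces they span. Away from the ends of the scenes, the rescaled columns converge uniformly to the biweight kernel $\frac{15}{16}(1-\xi^2)_+^2$, and we find the exact asymptotic radius of their supports. It follows that peak finding locates every cut, while the Laplacian eigen-gap estimate of the number of scenes diverges.

## 1 Introduction

Many methods for clustering high dimensional data begin by writing each sample as a linear combination of the samples. The coefficients are then read as the edge weights of a graph. If the data lie in a union of subspaces, one hopes that this graph has one connected component per subspace.

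Video, motion capture and drill core data also come with an order. To exploit it, Tierney, Guo and Gao [1, 2] proposed Ordered Subspace Clustering. Given $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, OSC solves

$$\min_{Z=[z_1,\dots,z_N]}\ \frac12\|X-XZ\|_F^2+\lambda_1\|Z\|_1+\lambda_2\sum_{i=1}^{N-1}\|z_{i+1}-z_i\|_2 \tag{1}$$

and segments the graph with weights $W=|Z|+|Z|^T$. Three features distinguish (1). Whole columns are fused by a Euclidean norm, the usual constraint $\operatorname{diag}(Z)=0$ is dropped, and the model is motivated by a frame rate that is high relative to the rate of scene changes.

This paper asks what $Z$ looks like as the frame rate actually grows. The $\ell_1$ term favours a multiple of the identity, which links nothing. The fusion term favours equal columns, which may link different scenes.

We show that neither happens, and that the balance between the two terms has a universal form. If consecutive unit-norm frames near $x_i$ are a small angle $\vartheta$ apart, then

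$$Z_{ji}\approx\frac{1-\lambda_1}{b}\cdot\frac{15}{16}\Big(1-\frac{(j-i)^2}{b^2}\Big)_+^2,\qquad b=\Big(\frac{3\sqrt{105}\,\lambda_2}{2\lambda_1\vartheta^2}\Big)^{2/7}.$$

Theorem 1 gives exact block structure and the order of the bandwidth for every column, including those next to a cut. Theorems 2 and 3 give the shape of the columns and the radius of their supports. Theorem 4 gives the consequences for segmentation.

## 2 Prior and Related Work

### 2.1 Guarantees for Self-Expressive Methods

Sparse Subspace Clustering makes no false connections if the subspaces are independent [3], or if an incoherence condition holds between subspaces and samples [4]. Lu et al. [5] give general conditions for block diagonality. These assume independent subspaces and a permutation invariant penalty, so they do not cover (1).

A block diagonal matrix may still split a cluster [6]. Remedies include a merging step [7] and an elastic net penalty [8]. We know of no earlier guarantee of either block diagonality or connectivity for (1). We prove both without assumptions on the dimensions of the subspaces or the angles between them. What we use instead is smoothness in time.

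### 2.2 Limits of Sparse Affinities

The closest results in form concern quadratically regularised optimal transport. Zhang et al. [9] use it to learn an affinity on a manifold, and approximate that affinity by a truncated parabola. González-Sanz and Nutz [10] prove convergence of the rescaled conditional laws and supports, using a priori bounds followed by a Liouville theorem.

Our proof has the same two stages. However, a regularised transport plan is an explicit pointwise function of two dual potentials. No such formula is available for (1), which is not strictly convex and penalises differences between columns. The estimates, the exponent and the kernel are all different.

### 2.3 Total Variation and Smooth Kernels

Giacomelli and Łasica [11] showed that one dimensional vectorial total variation denoising does not increase the local variation of the data. The first assertion of Lemma 1 is a discrete analogue of their result. The biweight is one of Müller's smooth optimum kernels [12], which minimise the $L^2$ norm of a derivative under moment constraints. That variational property is classical. Our contribution is to show that (1) finds this kernel although no convolution structure, sign or locality is imposed.

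## 3 Ordered Subspace Clustering at High Frame Rates

Fix $0<\lambda_1<1$ and $\lambda_2>0$. (For unit-norm data, $\lambda_1\ge1$ makes $Z=0$ optimal.) Fix $C^2$ curves $\gamma_1,\dots,\gamma_k$ on the unit sphere of $\mathbb R^D$. Each is defined on a nondegenerate compact interval and has nonvanishing derivative. We assume that no direction is visited twice:

$$\gamma_\alpha(t)=\pm\gamma_{\alpha'}(t')\quad\text{only if}\quad(\alpha,t)=(\alpha',t').$$

The curves may all span the same subspace. Sample each curve at the multiples of $1/n$ and concatenate the samples to obtain $X$, so that $N$ is of order $n$. The indices coming from one curve form a *scene*. A *cut* is a pair $(i,i+1)$ lying in different scenes.

Let $v_i$ be the speed of the curve at frame $i$, and set

$$m=1-\lambda_1,\qquad h=n^{4/7},\qquad K(\xi)=\tfrac{15}{16}(1-\xi^2)_+^2,\qquad b_i=\Big(\frac{3\sqrt{105}\,\lambda_2n^2}{2\lambda_1v_i^2}\Big)^{2/7}. \tag{2}$$

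Thus $b_i$ is of order $h$. We will often use $h^2/n^2=h^{-3/2}$.

The following heuristic explains (2), but is not used in the proofs. Suppose $Z_{ji}=m\,\kappa(j-i)$ for a symmetric probability density $\kappa$. Up to an additive constant and a factor $m$, each column then costs about

$$\frac{\lambda_1v^2}{2n^2}\int s^2\kappa(s)\,ds+\lambda_2\|\kappa'\|_{L^2}.$$

At width $b$ these terms have orders $b^2/n^2$ and $b^{-3/2}$, which balance at $b=h$.

From now on $Z$ is any minimiser of (1), $n$ is large and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ depend only on the curves and on $\lambda_1,\lambda_2$, unless stated otherwise. Intervals of indices consist of integers.

Put $d_{ij}=\|x_i-x_j\|$, so that $\langle x_i,x_j\rangle=1-d_{ij}^2/2$. By compactness,

$$\begin{aligned}&d_{ij}\ge c|i-j|/n\ \text{ and }\ \langle x_i,x_j\rangle\ge-1+c&&\text{for all }i,j,\\ &d_{ij}\le C|i-j|/n&&\text{within a scene},\\ &d_{ij}\ge c&&\text{across scenes}.\end{aligned} \tag{3}$$

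## 4 Analysing the Objective Function

### 4.1 Optimality Conditions

Write $\Delta x_i=x_{i+1}-x_i$, and likewise for other sequences. Define

$$y_i=Xz_i,\qquad r_i=mx_i-y_i,\qquad a_i=\langle x_i,r_i\rangle,\qquad w_i=\|\Delta z_i\|.$$

Optimality gives subgradients $s_i\in\partial\|z_i\|_1$ and vectors $u_0,\dots,u_N\in\mathbb R^N$ with $u_0=u_N=0$, $\|u_i\|\le1$ and $\Delta z_i=w_iu_i$, such that

$$\lambda_2(u_i-u_{i-1})=\lambda_1s_i-X^T(x_i-y_i). \tag{4}$$

Let $u_{ji}$ be the $j$-th entry of $u_i$, and put

$$P_{ji}=\lambda_1-\langle x_j,x_i-y_i\rangle=\tfrac{\lambda_1}2d_{ij}^2-a_i-\langle x_j-x_i,r_i\rangle. \tag{5}$$

Then

$$\lambda_2(u_{ji}-u_{j,i-1})\le P_{ji},\quad\text{with equality if }Z_{ji}>0, \tag{6}$$

and

$$P_{ji}\ge\tfrac{\lambda_1}4d_{ij}^2-a_i-\|r_i\|^2/\lambda_1. \tag{7}$$

**Lemma 1.** *For $1\le i<N$ we have $\|\Delta y_i\|\le\|\Delta x_i\|$. If $w_i>0$, then for $l=i$ and for $l=i+1$,*

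$$\tfrac{\lambda_2}2\|u_l-u_{l-1}\|^2\le\langle\Delta x_i-\Delta y_i,Xu_i\rangle. \tag{8}$$

*Proof.* We may assume $w_i>0$, so that $\|u_i\|=1$. Subtract (4) at $i$ from (4) at $i+1$ and pair with $u_i$. Monotonicity of the subdifferential gives $\langle\Delta s_i,u_i\rangle\ge0$. Hence

$$\langle\Delta x_i-\Delta y_i,Xu_i\rangle\ge\lambda_2(1-\langle u_{i+1},u_i\rangle)+\lambda_2(1-\langle u_{i-1},u_i\rangle).$$

Since $1-\langle u,u'\rangle\ge\frac12\|u-u'\|^2$ in the unit ball, (8) follows. Multiplying by $w_i$ gives $\langle\Delta x_i-\Delta y_i,\Delta y_i\rangle\ge0$, which implies the first claim. ∎

In particular $\|\Delta r_i\|\le C/n$ within a scene.

### 4.2 Localisation

Call $(j,i)$ *active* if $Z_{ji}\ne0$ or $Z_{j,i+1}\neq0$, where entries outside the matrix count as zero. Let $U\le1$ be the largest value of $|u_{ji}|$ at an active pair, or zero if there is none. Set

$$H=\max\{h,(Un^2)^{1/3}\}\le n^{2/3}.$$

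Both $U$ and $H^{-1/2}$ are at most $H^3/n^2$. We first derive bounds in terms of the unknown length $H$, and then use them to prove $H\le Ch$.

**Lemma 2.** *We have $Z\ge0$ and $\|r_i\|\le CH/n$ for all $i$. For every interval $J$,*

$$\sum_{i\in J}a_i\le C(H+|J|)H^2/n^2. \tag{9}$$

*Proof.* Pairing (4) with $z_i$ gives

$$\lambda_2\langle u_i-u_{i-1},z_i\rangle=\lambda_1\|z_i\|_1-\langle y_i,x_i-y_i\rangle. \tag{10}$$

We first bound $\|z_l\|_1$. Multiply (10) by $\varphi_i=(1+\frac{\lambda_1}{2\lambda_2})^{-|i-l|}$ and sum over $i$. The left side becomes

$$\lambda_2\sum_{i<N}\big[(\varphi_i-\varphi_{i+1})\langle u_i,z_i\rangle-\varphi_{i+1}w_i\big]\le\frac{\lambda_1}2\sum_i\varphi_i\|z_i\|_1.$$

As $\langle y_i,x_i-y_i\rangle\le\frac14$ and $\sum_i\varphi_i\le C$, we obtain $\|z_l\|_1\le C$.

Now let $J=[p,q]$ lie in one scene, with $|J|\le H$. Sum (6) over $i\in J$, and average over $j$ in an interval of $\lceil H\rceil$ indices of that scene containing $J$. By Cauchy–Schwarz the left side is at least $-2\lambda_2H^{-1/2}$. For these pairs, (5) gives $P_{ji}\le CH^2/n^2-a_i+\frac12\|r_i\|^2$. Therefore

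$$\sum_Ja_i\le CH^3/n^2+\tfrac12\sum_J\|r_i\|^2. \tag{11}$$

Next, $\|z_i\|_1\ge\langle y_i,x_i\rangle$, so the right side of (10) is at least $\|r_i\|^2-ma_i$. The sum of the left side over $J$ is

$$\lambda_2\Big(\langle u_q,z_q\rangle-\langle u_{p-1},z_p\rangle-\sum_{p\le i<q}w_i\Big)\le CU.$$

Together with (11), this gives $\sum_J\|r_i\|^2\le CH^3/n^2$. Thus any $\lfloor H\rfloor$ consecutive indices of a scene include one with $\|r_i\|\le CH/n$, and Lemma 1 extends the bound to all indices. Splitting a general interval into pieces and using (11) gives (9).

Finally, $\|r_i\|\to0$ uniformly, so (3) gives

$$\langle x_j,x_i-y_i\rangle=\lambda_1\langle x_j,x_i\rangle+\langle x_j,r_i\rangle>-\lambda_1 .$$

Suppose $[p,q]$ is a maximal interval on which row $j$ of $Z$ is negative. Then $u_{j,p-1}\le0\le u_{jq}$. But (4) gives $u_{ji}<u_{j,i-1}$ for every $i\in[p,q]$, a contradiction. ∎

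A *run* of row $j$ is an interval of columns on which $Z_{ji}>0$. If $[p,q]$ is a maximal run, then $u_{j,p-1}\ge0\ge u_{jq}$. So by (6),

$$\text{every maximal run of row }j\text{ contains a column }l\text{ with }P_{jl}\le0. \tag{12}$$

**Lemma 3.** *Every run $J$ of row $j$ satisfies $|J|\le CH$ and $\sum_{i\in J}d_{ij}\le CH^2/n$.*

*Proof.* By (6), $\sum_JP_{ji}\le2\lambda_2U$. With (7) and Lemma 2 this gives

$$\sum_Jd_{ij}^2\le C(H+|J|)H^2/n^2.$$

By (3) the left side is at least $c(|J|^3-|J|)/n^2$, so $|J|\le CH$. Cauchy–Schwarz gives the second bound. ∎

The next lemma fixes the exponent $4/7$. Although (1) never compares different rows, the dual vectors vary slowly from row to row.

**Lemma 4.** *We have $H\le Ch$, and hence $U\le Ch^{-1/2}$. If $(j,i)$ is active, and $j'$ lies in the scene of $j$ with $|j-j'|\le H$, then*

$$|u_{ji}-u_{j'i}|\le C|j-j'|H^2/n^2\le C|j-j'|h^{-3/2}. \tag{13}$$

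*Proof.* We start with the first inequality of (13). We use only that one of the four entries of $Z$ in rows $j,j'$ and columns $i,i+1$ is positive. This hypothesis is symmetric in $j,j'$, so we may assume $u_{ji}>u_{j'i}$. Put

$$g_l=u_{jl}-u_{j'l},\qquad\delta_l=Z_{jl}-Z_{j'l}.$$

Then $\Delta\delta_l=w_lg_l$, $g_0=g_N=0$ and $g_i>0$. One of the following holds:

- (a) $\delta_{i+1}\ge0$ and $Z_{j,i+1}>0$;
- (b) $\delta_i\le0$ and $Z_{j'i}>0$.

Indeed, $\delta_{i+1}>0$ gives (a) and $\delta_i<0$ gives (b). Otherwise $\delta_i=\delta_{i+1}=0$ and $w_i=0$, so the four entries are equal and positive.

In case (a), let $q>i$ be the first index with $g_q\le0$. For $i<l<q$, either $z_{l+1}=z_l$ or $\delta_{l+1}>\delta_l$. By induction, $J=[i+1,q]$ is a run of row $j$. On $J$, (6) gives $\lambda_2(g_l-g_{l-1})\ge P_{jl}-P_{j'l}$.

In case (b), let $p\le i$ be the last index with $g_{p-1}\le0$. The same induction, run backwards, shows that $J=[p,i]$ is a run of row $j'$. On $J$, (6) gives $\lambda_2(g_l-g_{l-1})\le P_{jl}-P_{j'l}$.

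In either case, summing yields $\lambda_2g_i\le\sum_J|P_{jl}-P_{j'l}|$. By (5) and Lemma 2,

$$|P_{jl}-P_{j'l}|\le Cd_{jj'}\big(\min\{d_{jl},d_{j'l}\}+H/n\big).$$

Lemma 3 now proves the first inequality of (13).

If $H>h$, then $U=H^3/n^2$. Choose an active pair $(j,i)$ attaining $U$. By what we just proved, $|u_{j'i}|\ge U/2$ for at least $cH$ rows $j'$. Hence

$$1\ge\|u_i\|^2\ge cHU^2=cH^7/n^4,$$

which gives $H\le Ch$. ∎

Lemma 3 does not exclude short runs far from the diagonal. To remove them we need a pointwise version of (9). Let

$$B_i=\max\{|j-i|:Z_{ji}>0\}.$$

This is well defined, since $\|z_i\|_1\ge\|y_i\|=m+o(1)$. A *plateau* is a maximal interval of equal columns of $Z$.

**Lemma 5.** *If $i$ and $j$ lie in different scenes, then $Z_{ji}=0$. Moreover $B_i\le Ch$ for all $i$.*

*Proof.* If $Z_{ji}>0$, then $\frac{\lambda_1}2d_{ij}^2-\|r_i\|\le P_{ji}\le2\lambda_2U$. So $d_{ij}=o(1)$, and (3) gives the first claim.

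Let $A=n(\max_ia_i)_+^{1/2}$, which is $o(n)$. By (12), (7) and (3), every maximal run of row $j$ has a column within $C(A+h)$ of $j$. By Lemma 3, $B_i\le C(A+h)$ for all $i$. It remains to prove $A\le Ch$, and we may suppose that $A/h$ exceeds a large constant.

Consider a plateau containing an index where $a_i$ is largest. It lies in one scene, and has length at most $Ch$ by Lemma 3. For $i,l$ in it,

$$a_i-a_l=\langle x_l-x_i,mx_i-r_i\rangle=O(h^2/n^2).$$

So $a_l\ge A^2/(2n^2)$ throughout the plateau. The plateau is not a whole scene. Hence it contains an index $l\in\{i,i+1\}$ for some $i$ such that $w_i>0$ and $(i,i+1)$ is not a cut.

By (5), $P_{jl}\le-A^2/(4n^2)$ for at least $cA$ rows $j$ adjacent to $l$. Then (6) gives

$$\|u_l-u_{l-1}\|^2\ge cA^5/n^4.$$

On the other hand, $\langle\Delta y_i,Xu_i\rangle\ge0$, so the right side of (8) is at most $\sum_ju_{ji}\langle\Delta x_i,x_j\rangle$. The unit vector $u_i=\Delta z_i/w_i$ is supported on rows of this scene with $|j-i|\le CA$. On those rows,

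$$|\langle\Delta x_i,x_j\rangle|=\tfrac12|d_{ij}^2-d_{i+1,j}^2|\le CA/n^2.$$

Therefore $A^5/n^4\le CA^{3/2}/n^2$, that is, $A\le Ch$. ∎

**Lemma 6.** *If $(i,i+1)$ is not a cut, then $w_i\le Ch^{-3/2}$.*

*Proof.* Let $w_i>0$. The nonzero entries of the unit vector $u_i$ occur at active pairs, so they are at most $Ch^{-1/2}$ in size. Hence $z_l$ has at least $c_0h$ positive entries, for $l=i$ or $l=i+1$ and a constant $c_0>0$.

On these rows, $\lambda_2(u_{jl}-u_{j,l-1})=P_{jl}$. This is the value at frame $j$ of the function

$$\phi(t)=\lambda_1-\langle\gamma(t),\lambda_1x_l+r_l\rangle,$$

where $\gamma$ is the curve of the scene. Since $\langle\gamma'',\gamma\rangle=-\|\gamma'\|^2$, we have $\phi''\ge c$ within time $Ch/n$ of frame $l$. In that range, the set where $|\phi|\le\varepsilon h^2/n^2$ consists of at most two intervals, each of length at most $C\sqrt\varepsilon\,h/n$.

For a small constant $\varepsilon$, at least $c_0h/2$ of our rows lie outside this set. So

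$$\|u_l-u_{l-1}\|^2\ge ch^5/n^4=ch^{-2}.$$

Multiplying (8) by $w_i$ gives

$$cw_ih^{-2}\le\langle\Delta x_i-\Delta y_i,\Delta y_i\rangle\le\tfrac14\|\Delta x_i\|^2\le C/n^2.\qquad∎$$

**Theorem 1.** *For all large $n$, every minimiser of (1) satisfies $0\le Z_{ji}\le Cn^{-4/7}$. We have $Z_{ji}=0$ unless $i,j$ lie in the same scene and $|i-j|\le Cn^{4/7}$. Every column has sum $m+O(n^{-3/7})$, and between $cn^{4/7}$ and $Cn^{4/7}$ nonzero entries.*

*Proof.* The sign and the support are given by Lemmas 2 and 5. Within a scene, $|Z_{j,i+1}-Z_{ji}|\le w_iU\le Ch^{-2}$. Each positive entry is within $Ch$ columns of a zero entry in the same row and scene, so $Z_{ji}\le C/h$. Finally,

$$\sum_jZ_{ji}=\langle x_i,y_i\rangle+\tfrac12\sum_jZ_{ji}d_{ij}^2=m+O(h/n).$$

The count of nonzero entries follows. ∎

### 4.3 Convergence to the Biweight Kernel

A *deep sequence* consists of frame rates $n\to\infty$, a minimiser for each, and an index $i_0=i_0(n)$ whose distance from the ends of its scene, divided by $h$, tends to infinity. Fix such a sequence.

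An index is *near* $i_0$ if it is within $Th$ of $i_0$, where $T$ is arbitrary but fixed. Error terms are uniform over such indices. They and the constants may depend on $T$, except where we say otherwise.

Write $v=v_{i_0}$ and $b=b_{i_0}$. By (2),

$$a^*:=\frac{\lambda_1v^2b^2}{6n^2}=\frac{\sqrt{105}}4\lambda_2b^{-3/2}.$$

For a pair $(j,i)$ write $\xi=(j-i)/b$ and $Q_{ji}=a^*(3\xi^2-1)$. For $i,j$ near $i_0$, (5) becomes

$$P_{ji}=Q_{ji}+a^*-\langle x_j,r_i\rangle+o(a^*). \tag{14}$$

For $i$ near $i_0$, define the comparison solution

$$Z^*_{ji}=\frac mbK(\xi),\qquad w^*=\|\Delta z_i^*\|,\qquad u_i^*=\Delta z_i^*/w^*.$$

Since $\int K'^2=15/7$, we have $w^*=m\sqrt{15/7}\,b^{-3/2}(1+o(1))$. Also $K'$ is Lipschitz, and $K''=\frac{15}4(3\xi^2-1)$ on $(-1,1)$. Taking second differences of $Z^*$ gives

$$\lambda_2(u^*_{ji}-u^*_{j,i-1})=Q_{ji}\mathbf 1_{|\xi|<1}+o(a^*). \tag{15}$$

The only exceptions are at most four values of $j-i$, next to $\pm b$, where the error is $O(a^*)$. In particular $|u^*_{ji}|\le Ch^{-1/2}$, and $u^*_{ji}$ is $Ch^{-3/2}$-Lipschitz in each index.

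By the symmetry of $K$ and Taylor expansion,

$$\sum_jZ^*_{ji}=m+O(1/h),\qquad Xz_i^*-mx_i=O(1/h+h^2/n^2)=o(h/n). \tag{16}$$

Put $e_i=u_i-u_i^*$.

**Lemma 7.** *For every fixed $T$, $\sum_{|i-i_0|\le Th}\|e_i\|^2=o(h)$. Near $i_0$ we have $\|r_i\|=o(h/n)$, and*

$$|e_{ji}|\le Ch^{-1/2}\|e_i\|^{2/3}\quad\text{whenever }(j,i)\text{ is active or }w_i>0. \tag{17}$$

*Proof.* Let $\zeta_i=z_i-z_i^*$. By Theorem 1 it is supported within $Ch$ of $i$, and has entries $O(1/h)$. By (6),

$$\lambda_2\langle u_i-u_{i-1},\zeta_i\rangle\ge\sum_jP_{ji}\zeta_{ji}.$$

Where $|\xi|\ge1$, both $Q_{ji}$ and $\zeta_{ji}$ are nonnegative. So (15) gives

$$\lambda_2\langle u^*_i-u^*_{i-1},\zeta_i\rangle\le\sum_jQ_{ji}\zeta_{ji}+o(a^*).$$

By Theorem 1 and (16), $\sum_j\zeta_{ji}=o(1)$ and $X\zeta_i=-r_i+o(h/n)$. Subtracting the two inequalities and using (14),

$$\lambda_2\langle e_i-e_{i-1},\zeta_i\rangle\ge\|r_i\|^2-o(a^*).$$

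Furthermore

$$\langle e_i,\Delta\zeta_i\rangle=(w_i+w^*)(1-\langle u_i,u_i^*\rangle)\ge\tfrac12w^*\|e_i\|^2.$$

Together these bound the increments of $\langle e_i,\zeta_i\rangle$ from below. Since $\|\zeta_i\|\le Ch^{-1/2}$, summing gives, for $p<q$ near $i_0$,

$$\sum_{p<i\le q}\Big(h^{1/2}\|r_i\|^2+h^{-1}\|e_{i-1}\|^2\Big)\le C\big(\|e_p\|+\|e_q\|\big)+o(1). \tag{18}$$

Here and in the next paragraph, $C$ does not depend on $T$.

Apply (18) to the window $|i-i_0|\le3Th$. As $\|e_i\|\le2$, we get $\sum\|e_i\|^2\le Ch$. So there are indices $p,q$ on opposite sides of $i_0$, at distances between $Th$ and $2Th$ from it, with $\|e_p\|^2,\|e_q\|^2\le C/T$. Apply (18) again with these. The sum over $|i-i_0|\le Th/2$ then has upper limit at most $CT^{-1/2}$. This sum increases with $T$, so its limit is zero for every $T$.

This proves the first claim. It also gives $\sum\|r_i\|^2=o(h^3/n^2)$, and the second claim follows because $\|\Delta r_i\|\le C/n$.

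For (17), note that (13) holds for every $j$ when $w_i>0$, because $u_{ji}$ then vanishes at inactive pairs. Under either hypothesis, therefore, $|e_{j'i}|\ge|e_{ji}|/2$ on at least $c|e_{ji}|h^{3/2}$ rows $j'$. Thus $\|e_i\|^2\ge c|e_{ji}|^3h^{3/2}$. ∎

Lemma 7 identifies the directions of the increments $\Delta z_i$. Their lengths are determined by the fitting term.

**Theorem 2.** *Along every deep sequence,*

$$\max_j\Big|\,b_{i_0}Z_{j,i_0}-(1-\lambda_1)K\Big(\frac{j-i_0}{b_{i_0}}\Big)\Big|\longrightarrow0.$$

*Proof.* Let $\tau$ be the unit tangent at frame $i_0$. Near $i_0$ we have $\langle\tau,\Delta x_j\rangle=(v+o(1))/n$ and $|\langle\tau,x_j\rangle|\le Ch/n$. Since $z^*_{l+1}$ is a shift of $z^*_l$,

$$\langle\tau,Xu_l^*\rangle=\frac1{w^*}\sum_jZ^*_{jl}\langle\tau,\Delta x_j\rangle=\frac{mv+o(1)}{nw^*}.$$

If $w_l>0$, then $e_l$ is supported within $Ch$ of $l$. So Lemma 6 gives $w_l|\langle\tau,Xe_l\rangle|\le C\|e_l\|/n$ in all cases. For $p<q$ near $i_0$, Lemma 7 now yields

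$$\langle\tau,y_q-y_p\rangle=\sum_{p\le l<q}w_l\langle\tau,Xu_l\rangle=\frac{mv}{nw^*}\sum_{p\le l<q}w_l+o(h/n).$$

Since $r_p$ and $r_q$ are $o(h/n)$, the left side equals $mv(q-p)/n+o(h/n)$. Hence

$$\sum_{p\le l<q}(w_l-w^*)=o(h^{-1/2}). \tag{19}$$

Only rows with $|j-i_0|\le Ch$ need to be considered. Choose $p<i_0$ near $i_0$ such that $Z_{jp}=Z^*_{jp}=0$ for all of them. Then

$$Z_{j,i_0}-Z^*_{j,i_0}=\sum_{p\le l<i_0}(w_l-w^*)u^*_{jl}+\sum_{p\le l<i_0}w_le_{jl}.$$

The sequence $l\mapsto u^*_{jl}$ has supremum norm and total variation $O(h^{-1/2})$. By (19) and summation by parts, the first sum is $o(1/h)$. By Lemma 6 and (17), the second is at most $Ch^{-2}\sum_l\|e_l\|^{2/3}$ in size. This is $o(1/h)$ by Hölder's inequality and Lemma 7. ∎

### 4.4 The Exact Support

Uniform convergence leaves room for small positive entries beyond distance $b$. The next theorem excludes them.

**Theorem 3.** *Along every deep sequence, $B_{i_0}/b_{i_0}\to1$.*

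*Proof.* Theorem 2 shows that the lower limit is at least $1$. Let $\beta$ be the supremum of $\limsup B_{i_0}/b_{i_0}$ over all deep sequences. Then $1\le\beta<\infty$, and we must show $\beta=1$.

Indices near a deep sequence also form deep sequences, and satisfy $b_l/b\to1$. So Theorem 2 and the bound $B_l\le(\beta+o(1))b$ hold uniformly near $i_0$. By (14) and Lemma 7,

$$P_{jl}=3a^*\xi^2-a_l+o(a^*),\qquad\xi=(j-l)/b. \tag{20}$$

*Step 1: averages.* By Lemma 7 there is $\eta_n\to0$ such that all but $o(h)$ indices near $i_0$ satisfy $\|e_l\|\le\eta_n$. Call these indices good. If $[p,q]$ is a run of row $j$ with good endpoints, then (6), (15) and (17) give

$$\sum_{p<l\le q}\big(P_{jl}-Q_{jl}\mathbf 1_{|\xi|<1}\big)=\lambda_2(e_{jq}-e_{jp})+o(ha^*)=o(ha^*). \tag{21}$$

Let $p<q$ be good, with $q-p\le b/2$. By Theorem 2 we may take $j=p$ in (21), which gives

$$\sum_{p<l\le q}(a_l-a^*)=o(ha^*). \tag{22}$$

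Suppose the same interval is a run of another row, with $|\xi|\ge1$ throughout. Then (20)–(22) give $2a^*(q-p)\le o(ha^*)$. It follows that every run near $i_0$ on which $|\xi|\ge1$ has length $o(h)$.

*Step 2: $a_l\le(\beta^2+o(1))a^*$ near $i_0$.* Suppose instead that, along a subsequence, some $i$ near $i_0$ has $a_i\ge(\beta^2+\delta)a^*$ with $\delta>0$ fixed. Note that

$$\|y_l\|^2=m^2-2ma_l+o(a^*).$$

By (22), there is an index on each side of $i$, within distance $b$, at which $\|y_l\|>\|y_i\|$. The minimum of $\|y_l\|$ between these two indices is attained on a plateau $[p,q]$ lying strictly between them. Let $y$ be the value of $y_l$ there. On this plateau $a_l\ge(\beta^2+\delta-o(1))a^*$, and (19) gives $q-p=o(h)$.

Since $\|y+\Delta y_q\|\ge\|y\|$ and $w_q>0$, Lemmas 1 and 5 give

$$\langle y,Xu_q\rangle\ge-\tfrac12\|\Delta y_q\|\,\|Xu_q\|\ge-C\sqrt h/n.$$

Similarly $\langle y,Xu_{p-1}\rangle\le C\sqrt h/n$.

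Both $u_q$ and $u_{p-1}$ are supported in an interval $S$ with centre $q$ and radius $(\beta+o(1))b$. On $S$ we have $\langle y,x_j\rangle=m+o(1)$, and the mean of $3\xi^2$ over $S$ is $\beta^2+o(1)$. So (6) and (20) give

$$-C\sqrt h/n\le\lambda_2\langle y,X(u_q-u_{p-1})\rangle\le\sum_{l=p}^q\sum_{j\in S}\langle y,x_j\rangle P_{jl}\le-c\,\delta\,h^{-1/2}.$$

This is impossible, because $h/n\to0$.

*Step 3.* Suppose $\beta>1$. Choose a deep sequence and rows $j$ with $Z_{j,i_0}>0$ and $|j-i_0|/b\to\beta'$, where $\beta'>\max\{1,\beta/\sqrt3\}$. By Step 1, the maximal run of row $j$ through $i_0$ has length $o(h)$. By (12) and (20), it contains a column with $a_l\ge(3\beta'^2-o(1))a^*$. This contradicts Step 2. ∎

Since deep sequences are arbitrary, Theorems 2 and 3 hold uniformly over all minimisers and all frames at least $h\log n$ from the ends of their scenes.

## 5 Segmentation

Several ways of turning $Z$ into labels are suggested in [2]. One looks for peaks of $\|z_{i+1}-z_i\|_1$. Another applies spectral clustering to $W$. Among the proposed estimates of the number of clusters are the number of zero eigenvalues of the Laplacian $L=\operatorname{diag}(W\mathbf 1)-W$ and the position of its largest eigen-gap. We can now decide which of these rules work in our model. Let $\theta_1\le\dots\le\theta_N$ be the eigenvalues of $L$.

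**Theorem 4.** *For all large $n$ and every minimiser of (1), the following hold.*

1. *$\|z_{i+1}-z_i\|_1$ equals $2(1-\lambda_1)+O(n^{-3/7})$ at every cut, and is $O(n^{-4/7})$ elsewhere.*
2. *The connected components of $W$ are exactly the $k$ scenes. In particular $L$ has exactly $k$ zero eigenvalues.*
3. *Every index $l$ that maximises $\theta_{l+1}-\theta_l$ satisfies $l\ge cn^{3/14}$.*

*Proof.* At a cut the two columns have disjoint supports, and Theorem 1 gives their sums. Elsewhere $\|\Delta z_i\|_1\le C\sqrt h\,w_i\le C/h$. This proves claim 1.

Within a scene, claim 1 shows that $z_i$ and $z_{i+1}$ cannot have disjoint supports. If $j$ lies in both supports, then each of $i$ and $i+1$ is equal or adjacent to $j$ in the graph. So each scene is connected. By Theorem 1 no edge joins two scenes, which proves claim 2.

For claim 3, Theorem 1 and Cauchy–Schwarz give

$$f^TLf=\sum_{i<j}W_{ij}(f_i-f_j)^2\le Ch^2\sum_i(\Delta f_i)^2.$$

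The $l$-th eigenvalue of the Laplacian of a path is $4\sin^2\frac{\pi(l-1)}{2N}$. By the min-max principle, $\theta_{l+1}\le Cl^2h^2/n^2$.

On the other hand, all degrees are at least $m/2$, and $\|W\|_F^2\le Cn/h$. Weyl's inequality gives $\theta_l\ge m/2-\|W\|_F/\sqrt l$, which exceeds $m/4$ for some $l\le Cn/h$. Since $\theta_1=0$, the largest gap is at least $ch/n$. If it occurs at $l$, then $Cl^2h^2/n^2\ge ch/n$, so $l\ge c\sqrt{n/h}=cn^{3/14}$. ∎

Claim 2 also shows a limitation. At high frame rates OSC separates scenes by continuity, regardless of linear structure. If a subspace recurs along a disjoint trajectory, the two occurrences receive no edge between them.

## 6 Conclusion

On densely sampled smooth scenes, OSC acts as a biweight smoother in time, with a bandwidth that adapts to the local speed as $(n/v)^{4/7}$. It recovers the scenes exactly, with no diagonal constraint, merging step or tuning of $\lambda_1$ and $\lambda_2$. Its solution has of order $N^{11/7}$ nonzero entries, all in a band about the diagonal.

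These results are asymptotic and assume noiseless, unit-norm frames. We have not obtained rates in Theorems 2 and 3, or the limiting shape of the columns within $O(n^{4/7})$ frames of the end of a scene.
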